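# A Polygonal Path for the PATH Solver: Global Convergence with a Bound on the Expected Number of Pivots

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Dirkse and Ferris for the PATH solver does not bound the work spent on generating paths. Under its hypotheses, one path can require $2^n-1$ pivots. We replace the corner in each complementarity condition by a random polygon, and follow the solution as the polygons shrink. For continuously differentiable problems satisfying the approximation and invertibility assumptions of that theorem, the resulting algorithm has the same global convergence and local rates, with probability one. If a radius parameter is at most $\delta/\sqrt n$, where $\delta$ is the radius of invertibility, then each linear subproblem takes $O(n\max\{1,L\sqrt K\})$ expected pivots, up to a logarithmic factor. Here $L$ is the modulus of invertibility and $K$ bounds the Jacobian. The number of subproblems is bounded explicitly, and neither monotonicity nor nondegeneracy is assumed.

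The same path solves any solvable sufficient linear complementarity problem with integer data of length $\mathcal L$ and handicap $\kappa$ in an expected $O(n^3\sqrt{1+\kappa}\,(\mathcal L+\log(2+\kappa)))$ operations on real numbers. This improves on the operation count of the recent interior-point bound of Ma, Végh and Vladu.

## 1 Introduction

A step of Newton's method for a smooth equation costs one matrix factorization, so a bound on the number of steps is also a bound on the work. For complementarity problems, a Newton step is itself a linear complementarity problem (LCP). The pathsearch method of Ralph [20] solves it by pivoting along a piecewise-linear path. Dirkse and Ferris [8] combined this method with the non-monotone stabilization of Grippo, Lampariello and Lucidi [13] to obtain the PATH solver. Their main result [8, Theorem 8] gives global convergence, at a superlinear or quadratic rate, when the linearizations are uniformly accurate and uniformly locally invertible.

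The convergence theory has since been developed further. Facchinei and Pang [10, Chapter 8] and Bütikofer [4] treat more general Newton approximations. Ferris, Kanzow and Munson [11] add descent steps for a smooth merit function, and Billups and Watson [3] use a probability-one homotopy. We know of no polynomial bound on the pivots of a pathsearch method under the hypotheses of [8]. Murty [19] showed that complementary pivoting can take exponentially many steps, and a scaling of his example satisfies those hypotheses with constants independent of the dimension (Section 5.1). Polynomial pivot bounds are known for random problems [23] and for special classes such as K-matrices [12].

The aim of this paper is to obtain the conclusions of [8, Theorem 8] together with a bound on the total number of pivots. Murty's example shows that the path must be changed to achieve this. We consider the following problem.

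**Definition 1 (MCP)** *Let $B=\{z\in\mathbb R^n\mid l\le z\le u\}$ be nonempty, with possibly infinite bounds, and let $f:\mathbb R^n\to\mathbb R^n$. The mixed complementarity problem is to find $z\in B$ and $w,v\ge0$ with $f(z)=w-v$, where $w_i>0$ only if $z_i=l_i$, and $v_i>0$ only if $z_i=u_i$.*

The cost of our path is governed by a constant introduced by Kojima, Megiddo, Noma and Yoshise [16].

**Definition 2** *Let $H\ge1$ and $\psi(t):=\max\{t,Ht\}$. A square matrix $S$ belongs to $\mathcal P(H)$ if*
$$\sum_i\psi\big(d_i(Sd)_i\big)\ge0\qquad\text{for all }d .$$

This is the class $P_*(\kappa)$ with $H=1+4\kappa$, and the least such $\kappa$ is the *handicap* of $S$. The case $H=1$ is monotonicity. The union of these classes is the class of sufficient matrices [24], which contains all P-matrices. Note that $\psi$ is increasing and subadditive.

For a linear MCP with a matrix in $\mathcal P(H)$ and a bounded box, our path gains a constant factor in accuracy with $O(n\sqrt H)$ expected pivots (Theorem 7). A pivot exchanges one column of a basis matrix and costs $O(n^2)$ operations. The bases are those of a perturbed problem, and are not complementary bases of the original one.

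The closest earlier result concerns interior-point methods. Their bounds were linear in $H$ until Ma, Végh and Vladu [18] showed that
$$O\big(\min\{\sqrt n\,H,\ n^{9/8}\sqrt H\}\big)$$
linear systems suffice for a constant-factor gain. Our $O(n^3\sqrt H)$ operations amount to $O(\sqrt H)$ Gaussian eliminations. Section 4 shows that an advantage remains when fast matrix multiplication is allowed. Unlike the method of [18], ours is randomized.

Several ingredients are borrowed. The polygons approximate the hyperbolas of interior-point and smoothing methods [16, 5], and they are traced by piecewise-linear continuation [9]. Our estimate of the speed of the path adapts the estimate of the Newton direction in [16]. Charging rank-one updates to logarithmic changes in the variables goes back to Karmarkar [14], and gives $O(n^3\mathcal L)$ operations for monotone LCPs [17]. Using randomness to charge pivots to the length of a path is an idea from analyses of the simplex method [15, 6, 1]. What is added here is the random polygon, with the counting argument of Lemma 6. The path is followed exactly, so no corrector steps are needed.

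Section 2 describes the algorithm, and Section 3 proves the main result, Theorem 10. Section 4 treats arithmetic cost and exact solution of LCPs. Section 5 gives two worst-case examples, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the closed unit ball, and $\pi_C$ for the projection onto $C$. Positive and negative parts are $x_+$ and $x_-$, and $\log^+:=\max\{0,\log\}$. Constants hidden by $O(\cdot)$ in pivot and operation counts are absolute. Arithmetic is exact.

## 2 The Polygonal Solver

Throughout, $f$ is continuously differentiable. As in [8], we seek a zero of Robinson's normal map [22],
$$F(x):=f(\pi_B(x))+x-\pi_B(x).$$
If $F(x)=0$, then $\pi_B(x)$ solves the MCP. The approximation and the stabilization below are those of [8]. The path generation and the pathsearch are different.

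### 2.1 Approximation

Given $x$, let $z^0:=\pi_B(x)$ and $M:=\nabla f(z^0)$. The approximation of $F$ at $x$ is
$$A_x(y):=f(z^0)+M(\pi_B(y)-z^0)+y-\pi_B(y).\tag{1}$$

Only nearby bounds matter for a short step. Given $\rho>0$, partition the indices as follows:

- $I$ contains those $i$ with $l_i<u_i$ for which $x_i$ is at distance less than $\rho$ from $l_i$ or $u_i$;
- $J$ contains those $i\notin I$ with $l_i<x_i<u_i$;
- $Z$ contains the rest.

Let $B'$ be the box with sides $[l_i,u_i]\cap[z_i^0-\rho,z_i^0+\rho]$ for $i\in I$, $\mathbb R$ for $i\in J$, and $\{z_i^0\}$ for $i\in Z$. Let $A'$ be the map (1) with $\pi_{B'}(y)$ in place of $\pi_B(y)$. The two projections agree on the cube
$$Q:=\{y\mid\|y-x\|_\infty<\rho\},$$
so $A'=A_x$ on $Q$.

Consider the equation
$$A'(y)=(1-t)F(x).\tag{2}$$
Put $d:=\pi_{B'}(y)-z^0$ and $\bar q:=f(z^0)-(1-t)F(x)$. If $M_{JJ}$ is nonsingular, the rows in $J$ determine $d_J$ from $d_I$, and the rows in $Z$ then determine $y_Z$. The remaining rows are the normal equation, in the unknown $y_I-z_I^0$, of a linear MCP on the bounded box $C:=B'_I-z_I^0$. Its data are
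$$S:=M_{II}-M_{IJ}M_{JJ}^{-1}M_{JI},\qquad q:=\bar q_I-M_{IJ}M_{JJ}^{-1}\bar q_J.\tag{3}$$
An approximate solution of the reduced equation gives one of (2) with the same residual norm.

### 2.2 Path Generation

Here and in Section 3.1, $S$ is an $m\times m$ matrix and $q\in\mathbb R^m$. We write $C=[l,u]$ for a bounded box with $l<u$, and put
$$A(y):=S\pi_C(y)+q+y-\pi_C(y).$$
To a triple $(z,w,v)$ we associate $2m$ *pairs* $(s_k,p_k)$, where $s:=(z-l,u-z)$ and $p:=(w,v)$. The MCP asks that each pair lie on the boundary of the nonnegative quadrant. We replace this boundary by a polygon inscribed in a hyperbola.

**Definition 3** *The polygon $\Gamma(a,\varphi)$ joins consecutive vertices*
$$e^a\big(e^{\varphi+j},e^{-\varphi-j}\big),\qquad j\in\mathbb Z.$$
*In a* random polygon, *$\varphi$ is uniform on $[0,1)$, and $a$ is independent of $\varphi$ with density $g(a):=2e^{-4|a|}$.*

Note that $\mathbb E e^{2a}=\mathbb Ee^{-2a}=4/3$. Put $c:=\cosh\frac12<1.128$. For $\nu>0$, each edge of $\nu\Gamma(a,\varphi)$ has the form
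$$se^{-\xi}+pe^{\xi}=2c\nu e^a,\qquad \nu e^{a+\xi-1/2}\le s\le\nu e^{a+\xi+1/2},\tag{4}$$
where $\xi\in\varphi+\frac12+\mathbb Z$. In the coordinates $(\theta,r)$ defined by
$$(s,p)=\nu\big(e^{r+\theta},e^{r-\theta}\big),\tag{5}$$
the polygon is the graph $r=a+b(\theta-\varphi)$. Here $b$ has period one and equals $\log\big(c/\cosh(\theta-\frac12)\big)$ on $[0,1]$. Hence
$$0\le b\le\log c,\qquad |b'|\le\tfrac12,\qquad \nu^2e^{2a}\le sp\le c^2\nu^2e^{2a}.\tag{6}$$

Given polygons $\Gamma_k=\Gamma(a_k,\varphi_k)$, we follow the solutions of
$$Sz+q=w-v,\qquad (s_k,p_k)\in\nu\Gamma_k\quad(k=1,\dots,2m)\tag{7}$$
as $\nu$ decreases. The polygons express $w_i-v_i$ as a function $\Phi_i(z_i,\nu)$. For fixed $\nu$, this function is continuous and strictly decreasing from $+\infty$ to $-\infty$ on $(l_i,u_i)$.

A *basis* is a choice of one edge from each polygon. By (4), it reduces (7) to a linear system
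$$(S+D)z=q^0+\nu q^1,\tag{8}$$
where $D$ is a positive diagonal matrix independent of $\nu$. If $S+D$ is nonsingular, the *basic solution* of (8) is affine in $\nu$. It lies on the chosen edges for $\nu$ in a closed subinterval of $(0,\infty)$, possibly empty.

**Procedure POLYGON** (with tolerance $\zeta>0$)

1) Set $G:=\max_{z\in C}\|Sz+q\|_\infty$, $W:=\max_i(u_i-l_i)$, and
$$\nu_1:=\frac{\zeta}{3m^{3/2}(1+\|S\|_F)},\qquad \nu_0:=\max\big\{\nu_1,\sqrt{32mGW}\big\}.$$

2) Draw $2m$ independent random polygons. Repeat the whole draw until both of the following hold:
   - $e^{a_k}\le2m$ for all $k$;
   - for each $i$, neither pair belonging to $z_i$ meets a vertex on the interval $\{z_i\mid|\Phi_i(z_i,\nu_0)|\le G\}$.

   The edges used on these intervals form the initial basis. Set $\nu:=\nu_0$.

3) Decrease $\nu$ along the basic solution until $\nu=\nu_1$ or a pair reaches a vertex. In the second case, *pivot*: replace its edge by the other edge at that vertex, and repeat Step 3.

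4) Return $y:=z-w+v$.

The procedure reports failure if a basis is singular, if two pairs reach vertices together, or if $\nu$ cannot be decreased. A pivot changes one diagonal entry of $S+D$, and hence one column. The constant $H$ is not an input.

### 2.3 Pathsearch Damping

Fix $\sigma\in(0,1)$ and $\bar\rho,\gamma>0$. For $F(x)\ne0$ and $t\in(0,1]$, a call STEP$(x,t)$ sets
$$\tau:=t\|F(x)\|,\qquad \rho:=\min\{\bar\rho,\gamma\sqrt\tau\},\qquad \eta:=\min\big\{\tfrac{1-\sigma}2,\|F(x)\|\big\}.$$
It forms (3), runs POLYGON with $\zeta=\eta\tau$ and fresh random numbers, and recovers an approximate solution $y$ of (2). If $I$ is empty, only the elimination is needed. The call fails if $M_{JJ}$ is singular, if POLYGON fails, or if $y\notin Q$.

By Lemma 4 below, a successful call returns a point with
$$\|y-x\|_\infty<\rho,\qquad \|A_x(y)-(1-t)F(x)\|\le\eta\tau.\tag{9}$$
Thus $\eta$ is a forcing term of the kind used in inexact Newton methods [7].

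### 2.4 Non-Monotone Stabilization

We retain the d-steps, m-steps and watchdog steps of [8].

**Algorithm POLYGONAL PATH**

1) [Initialization] Choose $x^0$, integers $\bar n\ge1$ and $\bar m\ge0$, $\bar\Delta>0$ and $\beta\in(0,1)$. Set $k=j=\text{check}=0$, $\Delta=\Delta_0=\bar\Delta$ and $\mathcal R_0=\|F(x^0)\|$. The point $x^0$ is check point $0$.

2) If $F(x^k)=0$, stop.

3) Call STEP$(x^k,1)$.

4) Take the first of the following that applies.
   - *d-step.* If the call returned $y$, with $k<\text{check}+\bar n$ and $\|y-x^k\|<\Delta$, set $x^{k+1}:=y$ and $\Delta:=\beta\Delta$.
   - *m-step.* If the call returned $y$ with $\|F(y)\|\le(1-\sigma)\mathcal R_j$, set $x^{k+1}:=y$.
   - *Watchdog step.* Set $k:=\text{check}$ and $\Delta:=\Delta_j$. Call STEP$(x^k,t)$ for $t=1,\frac12,\frac14,\dots$ until it returns $y$ with $\|F(y)\|\le(1-\sigma t)\mathcal R_j$. Set $x^{k+1}:=y$.

   After an m-step or a watchdog step, $x^{k+1}$ is a new check point. In that case increment $j$, and set $\text{check}:=k+1$ and $\Delta_j:=\Delta$. Let $\mathcal R_j$ be the largest value of $\|F\|$ at the last $\min\{j,\bar m\}+1$ check points.

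5) Increment $k$ and go to Step 2.

## 3 A Global Convergence and Complexity Result

We first count the pivots on one path. We then show that local invertibility controls the constant $H$, and finally prove the main theorem.

### 3.1 The Number of Pivots

The first lemma holds for every matrix $S$.

**Lemma 4** *A draw in Step 2 of POLYGON is accepted with probability at least $11/16$. System (7) has a solution for every $\nu>0$. After an accepted draw the procedure stops in finitely many pivots, and any point it returns satisfies $\|A(y)\|\le\zeta$.*

**Proof** Since $\Pr(e^a>2m)=\frac12(2m)^{-4}$, the first test fails with probability at most $1/16$.

For the second test, consider the pair $(s,p)=(z_i-l_i,w_i)$. Condition on its parameter $a$ and on the polygon of $(u_i-z_i,v_i)$. The latter makes $v_i$ an increasing function $v(s)$. At a vertex we have $p=\nu_0^2e^{2a}/s$, so $|p-v(s)|\le G$ implies
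$$\Big|1-\frac{s\,v(s)}{\nu_0^2e^{2a}}\Big|\le\lambda:=\frac{GWe^{-2a}}{\nu_0^2}.$$
If $\lambda\le\frac12$, this confines $\log s$ to an interval, independent of $\varphi$, of length at most $\log\frac{1+\lambda}{1-\lambda}\le3\lambda$. The values of $\log s$ at the vertices form a uniformly shifted copy of $\mathbb Z$. One of them therefore lies in the interval with probability at most $3\lambda$. This bound is trivial if $\lambda>\frac12$. The other pairs are treated in the same way. Averaging over $a$ and summing over the pairs bounds the probability of failure by $8mGW/\nu_0^2\le\frac14$.

A solution of (7) is a fixed point of the continuous map
$$z\mapsto\big(\Phi_i(\cdot,\nu)^{-1}((Sz+q)_i)\big)_i$$
from $C$ into itself, so it exists by Brouwer's theorem. Every solution has $|\Phi_i|\le G$, and so at $\nu_0$ it lies on the initial edges.

By (6) and $|\Phi_i|\le G$, the solutions with $\nu\in[\nu_1,\nu_0]$ have $z$ in a compact subset of the interior of $C$. They therefore use only finitely many edges. The procedure leaves each basis at the lower end of its interval, and $\nu$ decreases strictly, so the procedure is finite.

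Finally, let $y=z-w+v$. If $w_i\ge v_i$, then
$$0\le z_i-\pi_C(y)_i=\min\{z_i-l_i,\,w_i-v_i\}\le\sqrt{(z_i-l_i)w_i}.\tag{10}$$
The symmetric estimate holds if $w_i<v_i$. At $\nu_1$ these give $\|z-\pi_C(y)\|_\infty\le3m\nu_1$. Since $A(y)=S(\pi_C(y)-z)-(\pi_C(y)-z)$, the choice of $\nu_1$ yields $\|A(y)\|\le\zeta$. □

In the next two lemmas, the polygons are not conditioned on acceptance. We write $\theta_k(\nu)$ for the coordinate $\theta$ of pair $k$, and $\operatorname{var}\theta_k$ for its total variation on $[\nu_1,\nu_0]$.

**Lemma 5** *Let $S\in\mathcal P(H)$. For any polygons, the solution of (7) is unique. It is continuous and piecewise affine on $[\nu_1,\nu_0]$, and*
$$\sum_k\operatorname{var}\theta_k\le c\sqrt H\,\log\frac{\nu_0}{\nu_1}\;\sum_k\big(e^{2a_k}+e^{-2a_k}\big).$$

**Proof** Any increments with $S\Delta z=\Delta w-\Delta v$ satisfy, by subadditivity,
$$\sum_k\psi(\Delta s_k\Delta p_k)\ge\sum_i\psi\big(\Delta z_i(S\Delta z)_i\big)\ge0.\tag{11}$$
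Two distinct points of a polygon have $\Delta s_k\Delta p_k<0$, so the solution is unique. Similarly, $(S+D)d=0$ gives $d_i(Sd)_i=-D_{ii}d_i^2$, which forces $d=0$. Thus every basis is nonsingular. Finitely many closed intervals, each carrying an affine basic solution, cover $[\nu_1,\nu_0]$. This proves continuity.

On one such interval, let a dot denote differentiation with respect to $\log\nu$. By (5) and (6),
$$\dot s_k\dot p_k=s_kp_k\big((1+b'\dot\theta_k)^2-\dot\theta_k^2\big)\le s_kp_k\big(2-\tfrac12\dot\theta_k^2\big).$$
Hence $\psi(\dot s_k\dot p_k)\le s_kp_k(2H-\frac12\dot\theta_k^2)$. Applying (11) to the derivatives gives
$$\sum_ks_kp_k\dot\theta_k^2\le4H\sum_ks_kp_k.$$
By the Cauchy–Schwarz inequality and (6),
$$\sum_k|\dot\theta_k|\le2\sqrt H\Big(\sum_ks_kp_k\sum_k\frac1{s_kp_k}\Big)^{1/2}\le2c\sqrt H\Big(\sum_ke^{2a_k}\sum_ke^{-2a_k}\Big)^{1/2}.$$
Apply the arithmetic–geometric mean inequality and integrate. □

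A short path could still cross one vertex many times. The next lemma excludes this in expectation, even though the path depends on the position of that vertex. We use Banach's indicatrix theorem [2]: the total variation of a continuous real function on a compact interval equals the integral, over $\theta\in\mathbb R$, of the number of points at which it takes the value $\theta$.

**Lemma 6** *Let $S\in\mathcal P(H)$, and let the polygons be independent and random. Let $V_k$ be the number of $\nu\in[\nu_1,\nu_0]$ at which pair $k$ is at a vertex. Then*
$$\mathbb EV_k\le c^4\,\mathbb E\operatorname{var}\theta_k .$$

**Proof** Condition on all polygons except $\Gamma_k$. For $(\theta,r)\in\mathbb R^2$, let $N(\theta,r)\in[0,\infty]$ count the $\nu\in[\nu_1,\nu_0]$ for which some triple satisfies the following three conditions:

- $Sz+q=w-v$;
- pair $k$ equals the point (5);
- every other pair $k'$ lies on $\nu\Gamma_{k'}$.

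After the parameters are exponentiated, these conditions describe a countable union of semialgebraic sets, so $N$ is measurable. It does not depend on $\Gamma_k$.

If $(\theta,r)$ lies on $\Gamma_k$, uniqueness shows that $N(\theta,r)$ is the number of $\nu$ with $\theta_k(\nu)=\theta$. Consequently
$$V_k=\sum_{j\in\mathbb Z}N(\varphi_k+j,a_k),\qquad \operatorname{var}\theta_k=\int N\big(\theta,a_k+b(\theta-\varphi_k)\big)\,d\theta .$$
Take expectations over $(a_k,\varphi_k)$. Tonelli's theorem gives
$$\mathbb EV_k=\iint N(\theta,r)\,g(r)\,d\theta\,dr,$$
$$\mathbb E\operatorname{var}\theta_k=\iint N(\theta,r)\int_0^1g\big(r-b(\theta-\varphi)\big)\,d\varphi\;d\theta\,dr .$$
By (6), $g(r-b)\ge e^{-4b}g(r)\ge c^{-4}g(r)$. Averaging over the other polygons completes the proof. □

**Theorem 7** *Let $S\in\mathcal P(H)$, and let $C$ be a bounded box with nonempty interior. With probability one, POLYGON returns a point $y$ with $\|A(y)\|\le\zeta$. The expected number of pivots is at most*
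$$15\,m\sqrt H\,\log(\nu_0/\nu_1).$$

**Proof** For an unconditioned draw, Lemmas 5 and 6 give
$$\mathbb E\sum_kV_k\le\tfrac{16}3c^5m\sqrt H\log\frac{\nu_0}{\nu_1}\le10\,m\sqrt H\log\frac{\nu_0}{\nu_1}.\tag{12}$$
In particular, vertices are almost surely met only finitely often.

Next we exclude ties. Fix $k\ne k'$, condition on the other polygons, and choose an edge in each of them. A basis imposes $3m$ equations on $(z,w,v)$, and these are independent because every basis is nonsingular. Omitting the equations for $k$ and $k'$ leaves a three-dimensional affine set of points $(z,w,v,\nu)$. The image of its part with $\nu>0$ under the smooth map $(s_k,p_k,s_{k'},p_{k'})/\nu$ is a null set in $\mathbb R^4$. A vertex of $\Gamma_k$ and a vertex of $\Gamma_{k'}$ have a joint density, so they almost surely avoid this set. There are only countably many choices of edges and vertices. Hence ties have probability zero.

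Suppose now that pair $k$ alone is at a vertex, at an isolated value of $\nu$ in $(\nu_1,\nu_0)$. If it used the same edge on both sides of that value, the whole basis would be unchanged. One inequality in (4) would then have a nonnegative affine slack with an isolated interior zero, which is impossible. The pair therefore passes to the adjacent edge, as the pivot rule prescribes.

Thus the procedure almost surely follows the solution of (7) without failure, using at most $\sum_kV_k$ pivots. Conditioning on acceptance multiplies the bound (12) by at most $16/11$. □

### 3.2 The Damped Step

We return to the nonlinear problem. For $\alpha_0>0$, put
$$X_0:=\{x\mid\|F(x)\|\le\alpha_0\},\qquad X_1:=X_0+\bar n\bar\Delta\,\mathbb B .$$
Our assumptions are the following.

**(A1)** There is a function $h$ with $h(s)=o(s)$ as $s\downarrow0$ such that $\|A_x(y)-F(y)\|\le h(\|x-y\|)$ for distinct $x,y\in X_0$.

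**(A2)** There are $\delta,L>0$ such that $\|y-y'\|\le L\|A_x(y)-A_x(y')\|$ for all $x\in X_1$ and $y,y'\in x+\delta\mathbb B$.

For the approximation (1), both follow from the assumptions with the same names in [8, Theorem 8]. The continuation assumption (A3) of that theorem is not used.

Robinson [21] related local invertibility to the P-property of a Schur complement. The next lemma is a quantitative version of that relation.

**Lemma 8** *Assume (A2). Let $x\in X_1$, $\rho\sqrt n\le\delta$ and $K\ge\max\{1,\|M\|\}$. Then:*

*(i) $\|y-y'\|\le L\|A'(y)-A'(y')\|$ for all $y,y'\in\mathbb R^n$;*

*(ii) $M_{JJ}$ is nonsingular and $\|M_{JJ}^{-1}\|\le L$;*

*(iii) $S\in\mathcal P(H)$ for $H=\max\{1,L^2K/2\}$, and also for every $H$ with $M\in\mathcal P(H)$.*

**Proof** Call $(\xi,\xi')$ *admissible* if $\xi_Z=0$, $\xi'_J=0$ and $\xi_i\xi_i'\ge0$ for $i\in I$. We claim that admissible vectors satisfy
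$$\|\xi+\xi'\|\le L\|M\xi+\xi'\|.\tag{13}$$

By homogeneity, we may take them to be small. For $i\notin I$, put $y_i=x_i+\xi_i+\xi_i'$ and $y_i'=x_i$. For $i\in I$ with $|x_i-l_i|<\rho$, put
$$(y_i,y_i')=\begin{cases}(l_i+\xi_i,\ l_i-\xi_i')&\text{if }\xi_i,\xi_i'\ge0,\\ (l_i+\xi_i',\ l_i-\xi_i)&\text{if }\xi_i,\xi_i'\le0.\end{cases}$$
For the other $i\in I$, use $u_i$ and interchange the two cases. Then $y,y'\in Q\subset x+\delta\mathbb B$, with $y-y'=\xi+\xi'$ and $\pi_B(y)-\pi_B(y')=\xi$. So (13) follows from (A2).

For (i), apply (13) to $\xi=\pi_{B'}(y)-\pi_{B'}(y')$ and $\xi'=y-y'-\xi$, which are admissible.

For (ii), take $\xi$ supported on $J$, and let $\xi'$ equal $-M\xi$ outside $J$ and zero on $J$. This gives $\|\xi_J\|\le L\|M_{JJ}\xi_J\|$.

For (iii), extend a given $d_I$ by $d_J=-M_{JJ}^{-1}M_{JI}d_I$ and $d_Z=0$. Put $d':=Md$, so that $d'_I=Sd_I$ and $d'_J=0$. The products $d_id_i'$ vanish outside $I$, which proves the second assertion.

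Let $\Sigma_+$ and $\Sigma_-$ be the sums of the positive and negative parts of these products. Divide the indices with $d_id'_i>0$ into $I_1$, where $|d_i'|\le K|d_i|$, and $I_2$, where $|d_i'|>K|d_i|$. Let $\xi$ be $d$ with its entries in $I_2$ set to zero. Let $\xi'$ be $-d'$ with its entries in $I_1$ set to zero. These vectors are admissible, and
$$\|\xi+\xi'\|^2\ge4\Sigma_-,\qquad \|M\xi+\xi'\|^2\le2\|d'_{I_1}\|^2+2K^2\|d_{I_2}\|^2\le2K\Sigma_+ .$$
By (13), $\Sigma_-\le\frac12L^2K\,\Sigma_+$. □

Choose $s_h>0$ such that $h(s)\le(1-\sigma)s/(4L)$ on $(0,s_h]$, and put
$$\tau_*:=\min\Big\{\frac14,\ \frac{\bar\rho}{3L},\ \frac{\gamma^2}{5L^2},\ \frac{s_h}{2L}\Big\}.$$
If $\bar\rho\sqrt n>\delta$, include $\delta^2/(n\gamma^2)$ in this minimum. In either case,
$$0<\tau\le\tau_*\quad\text{implies}\quad2L\tau<\rho\le\delta/\sqrt n.\tag{14}$$

**Lemma 9** *Assume (A1) and (A2). If $x\in X_0$ and $0<\tau=t\|F(x)\|\le\tau_*$, then with probability one STEP$(x,t)$ succeeds, and*
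$$\|y-x\|\le2L\tau,\qquad\|F(y)\|\le(1-\sigma t)\|F(x)\|.$$

**Proof** By (14), Lemma 8 and Theorem 7, the call almost surely computes $y$ with $\|A'(y)-(1-t)F(x)\|\le\eta\tau$. Since $A'(x)=F(x)$, Lemma 8(i) gives $\|y-x\|\le2L\tau<\rho$. So the call succeeds.

By Lemma 8(i), $A'$ is injective with closed range. Its range is open by invariance of domain, so $A'$ is a homeomorphism of $\mathbb R^n$. Define
$$y(\lambda):=(A')^{-1}\big((1-\lambda)F(x)+\lambda A'(y)\big),\qquad0\le\lambda\le1 .$$
Then $\|y(\lambda)-x\|\le2L\lambda\tau$. Hence $y(\lambda)\in Q$, and
$$\|A_x(y(\lambda))\|\le\|F(x)\|-\tfrac{1+\sigma}2\lambda\tau .$$
It follows that
$$\|F(y(\lambda))\|\le\|F(x)\|-\sigma\lambda\tau\tag{15}$$
whenever $\|F(y(\lambda))-A_x(y(\lambda))\|\le\frac{1-\sigma}2\lambda\tau$. This condition holds for small $\lambda$ because $f$ is differentiable. By (A1), it also holds whenever $y(\lambda)\in X_0$.

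Let $[0,\bar\lambda]\subset[0,1]$ be the largest initial interval on which (15) holds. Then $\bar\lambda>0$, so $\|F(y(\bar\lambda))\|<\alpha_0$. If $\bar\lambda<1$, the curve would stay in $X_0$ slightly beyond $\bar\lambda$, contradicting maximality. Hence $\bar\lambda=1$. □

### 3.3 The Main Theorem

Define
$$N_0:=(\bar m+1)\Big\lceil\frac{2\alpha_0}{\sigma\tau_*}\Big\rceil\Big(\bar n+3+\log_2^+\frac{\alpha_0}{\tau_*}\Big).$$
Let $\Omega$ be the set of points of $X_1$ within distance $N_0\bar\rho\sqrt n+2L\tau_*/\sigma$ of $x^0$. Since $\Omega$ is bounded, there are constants $K,K_0\ge1$ with
$$\|\nabla f(\pi_B(x))\|\le K,\qquad\|f(\pi_B(x))\|+\|F(x)\|\le K_0\qquad(x\in\Omega).$$

**Theorem 10** *Let $f$ be continuously differentiable, assume (A1) and (A2), and let $x^0\in X_0$.*

*(a) For any choice of the parameters, the following holds with probability one. Algorithm POLYGONAL PATH either stops at a zero of $F$, or generates iterates that converge Q-superlinearly to a zero $x^*$. In the second case the residuals converge to zero, and the reference values converge to zero R-linearly. If $\|A_x(x^*)-F(x^*)\|\le c_0\|x-x^*\|^2$ for some $c_0$ and all $x$ near $x^*$, the iterates converge Q-quadratically.*

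*(b) Let $0<\epsilon\le\frac12\min\{\tau_*,1-\sigma\}$. With probability one, an iterate with $\|F(x^k)\|\le\epsilon$ is reached within*
$$N_\epsilon:=N_0+\big\lceil\sigma^{-1}\log(\tau_*/\epsilon)\big\rceil$$
*calls of STEP. If $h(s)=c_0s^2$, the second term can be replaced by $O(\log\log(1/\epsilon))$.*

*(c) Suppose also that $\bar\rho\le\delta/\sqrt n$. Then the expected total number of pivots in these calls is*
$$O\big(N_\epsilon\,n\sqrt H\,\Lambda\big),$$
*where*
$$H:=\max\{1,L^2K/2\},\qquad\Lambda:=\log\frac{nKK_0(1+L)(1+\bar\rho)}{\epsilon}.$$
*One may instead use any $H$ such that $\nabla f(\pi_B(x))\in\mathcal P(H)$ for all $x\in\Omega$.*

**Proof** There are countably many calls, so we may assume that the conclusion of Lemma 9 holds at every call to which it applies. Let $r_j\le\mathcal R_j$ be the residual norm at check point $j$. The acceptance tests give $r_{j+1}\le\mathcal R_j$. Thus $\{\mathcal R_j\}$ is nonincreasing, and all check points lie in $X_0$. At most $\bar n$ d-steps follow a check point, so all iterates lie in $X_1$.

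*The initial phase.* By Lemma 9, a watchdog search from check point $j$ ends no later than the first $t$ with $tr_j\le\tau_*$. The algorithm is therefore well defined, and at most $\bar n+3+\log_2^+(\alpha_0/\tau_*)$ calls separate consecutive check points. Every value of $t$ tried in the search satisfies
$$t=1\quad\text{or}\quad tr_j>\tau_*/2.\tag{16}$$

If $r_j>\tau_*$, both an m-step and a watchdog step therefore give
$$r_{j+1}\le\mathcal R_j-\sigma\tau_*/2 .$$
As long as the residuals at check points exceed $\tau_*$, the reference value falls by at least $\sigma\tau_*/2$ in every $\bar m+1$ check points. Since $\mathcal R_0\le\alpha_0$, a check point with $r_j\le\tau_*$ is reached within $N_0$ calls, unless the algorithm has already stopped.

*The final phase.* At that check point,
$$\|F(x^k)\|\le\min\{\tau_*,\mathcal R_j\}.\tag{17}$$
Whenever (17) holds and $F(x^k)\ne0$, Lemma 9 applies with $t=1$. The point it provides is accepted by a d-step or an m-step, and
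$$\|F(x^{k+1})\|\le(1-\sigma)\|F(x^k)\|,\qquad\|x^{k+1}-x^k\|\le2L\|F(x^k)\|.\tag{18}$$
A d-step leaves the reference value unchanged. After an m-step, the new reference value is at least $\|F(x^{k+1})\|$. Hence (17) persists, and no further watchdog step occurs.

By (18), the remaining steps have total length at most $2L\tau_*/\sigma$. If the algorithm does not stop, the iterates converge to a zero $x^*$. A check point occurs at least once in every $\bar n+1$ iterations, and $r_{j+1}\le(1-\sigma)r_j$ in this phase. So $\mathcal R_j\to0$ R-linearly.

For large $k$, both $x^{k+1}$ and $x^*$ lie in $x^k+\delta\mathbb B$. By (A2) and (9),
$$\|x^{k+1}-x^*\|\le L\|F(x^k)\|^2+L\|A_{x^k}(x^*)-F(x^*)\|.$$
Since $F$ is locally Lipschitz, the first term is at most a constant times $\|x^k-x^*\|^2$. The second is at most $Lh(\|x^k-x^*\|)$, and at most $Lc_0\|x^k-x^*\|^2$ under the additional assumption. This proves (a).

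*The number of calls.* The first assertion of (b) follows from (18). If $h(s)=c_0s^2$, then (A1), (9) and (18) give, in the final phase,
$$\|F(x^{k+1})\|\le(1+4c_0L^2)\|F(x^k)\|^2 .$$
The choice of $s_h$ gives $4c_0L^2\tau_*\le\frac12$. Thus $(1+4c_0L^2)\|F(x^k)\|$ starts this phase at no more than $\frac34$, and each later value is at most the square of the one before. This proves (b).

*The number of pivots.* A successful call moves by less than $\bar\rho\sqrt n$. Together with the length bound for the final phase, this shows that every call is made at a point of $\Omega$. Since $\bar\rho\sqrt n\le\delta$, Lemma 8 applies to every call, including those whose result is rejected. It gives $S\in\mathcal P(H)$ and
$$\|S\|\le K+LK^2,\qquad W\le2\bar\rho,\qquad G\le\|S\|\bar\rho\sqrt n+(1+LK)K_0 .$$

Until accuracy $\epsilon$ is reached we have $\eta\ge\epsilon$, and (16) gives $\tau\ge\epsilon$. Hence $\zeta\ge\epsilon^2$ and $\log(\nu_0/\nu_1)=O(\Lambda)$. Each call uses fresh random numbers. By Theorem 7, its expected number of pivots, conditional on the earlier calls, is $O(n\sqrt H\Lambda)$. Summing over at most $N_\epsilon$ calls proves (c). □

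Theorem 8 of [8] is stated for abstract first-order approximations. Theorem 10 concerns the approximation (1), which is the one the solver pivots on.

## 4 Implementation

We count operations on real numbers. An arithmetic operation, a comparison, an evaluation of $\exp$, $\log$ or the integer part, and a random draw each have unit cost.

### 4.1 The Cost of a Path

Testing a draw takes $O(m)$ operations. Indeed, at the zero of $\Phi_i$ we have $w_i=v_i$, so (6) determines $(z_i-l_i)/(u_i-z_i)$ within a constant factor. Only a bounded number of edges need to be inspected.

A pivot changes only row $i$ of system (8), for some $i$. Both coefficient vectors of the basic solution therefore change by multiples of column $i$ of the new inverse. Given that column, the update and the next ratio test cost $O(m)$. The Sherman–Morrison formula maintains the inverse in $O(m^2)$ operations per pivot. Including the elimination (3), the expected work in Theorem 10(c) is thus $O(N_\epsilon n^3\sqrt H\Lambda)$, apart from evaluations of $f$ and $\nabla f$.

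If matrices of order $m$ are multiplied in $O(m^\omega)$ operations, where $2<\omega\le3$, the updates can be batched in the usual way. Refresh the inverse every $\lceil\sqrt m\rceil$ pivots, and use the Woodbury formula in between. One column then costs $O(m^{3/2})$, and a refresh costs $O(m^{1+\omega/2})$ by block multiplication. After the initial inversion, POLYGON takes an expected
$$O\big(m^{(3+\omega)/2}\sqrt H\,\log(\nu_0/\nu_1)\big)$$
operations. The corresponding coefficient of the logarithm in [18] is $m^\omega\min\{\sqrt m\,H,\ m^{9/8}\sqrt H\}$. This is larger by the factor $m^{\omega/2-1}\min\{\sqrt H,m^{5/8}\}$.

### 4.2 The Choice of Radius

The only problem constant needed to obtain Theorem 10(c) is a lower bound on $\delta$. If none is known, run copies of the algorithm with $\bar\rho=2^{-i}$, $i=0,1,\dots$, giving copy $i$ a share of the operations proportional to $(i+1)^{-2}$. The copy with $i_*=\lceil\log_2^+(\sqrt n/\delta)\rceil$ satisfies the condition in (c). Accuracy $\epsilon$ is therefore reached within $O((i_*+1)^2)$ times the work of that copy.

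### 4.3 Exact Solution of Linear Problems

**Corollary 11** *Let $M\in\mathcal P(H)$ and $q$ be integral, with total encoding length $\mathcal L$. Suppose that the LCP*
$$z\ge0,\qquad Mz+q\ge0,\qquad z^\top(Mz+q)=0$$
*is solvable. Without knowledge of $H$, an exact solution can be found in an expected $O(n\sqrt H(\mathcal L+\log H))$ pivots and $O(n^3\sqrt H(\mathcal L+\log H))$ operations.*

**Proof** Some solution $z^*$ is a vertex of the feasible polyhedron. By Cramer's rule, $\|z^*\|_\infty\le R$ for a known $R=2^{O(\mathcal L)}$. Apply POLYGON on $C=[0,2R]^n$. For its output $y$, put
$$r:=A(y),\qquad z:=\pi_C(y),\qquad p:=z-y=Mz+q-r .$$
Then $p_i>0$ only if $z_i=0$, and $p_i<0$ only if $z_i=2R$. Since $(z_i-z_i^*)(Mz^*+q)_i\ge0$, we obtain
$$(z_i-z_i^*)\big(M(z-z^*)\big)_i\le-R(p_i)_-+2R|r_i| .$$
Applying $\psi$ and summing gives $\|p_-\|_1\le2H\|r\|_1$. Thus $z$ and $w:=p_+$ are nonnegative and complementary, with
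$$\|Mz+q-w\|_1\le(1+2H)\sqrt n\,\zeta .$$

We finish with the standard rounding argument. For each $i$, fix at zero one of $z_i,w_i$ that vanishes. Consider the linear program of minimizing $\sum_i(r_i'+r_i'')$ subject to $Mz+q-w=r'-r''$, with all variables nonnegative. From the point just found, $O(n)$ elimination steps and $O(n^3)$ operations reach a basic feasible solution of no greater value. By Cramer's rule, that value is either zero or at least $2^{-O(\mathcal L)}$. So it is zero, and the LCP is solved, once $\log(1/\zeta)$ exceeds a constant multiple of $\mathcal L+\log H$.

Try $\zeta=2^{-2^i\mathcal L}$ for $i=0,1,\dots$ until this happens. By Theorem 7, trial $i$ takes $O(n\sqrt H\,2^i\mathcal L)$ expected pivots. Summing over the trials gives the result. □

## 5 Worst-Case Examples

Both examples are built on Murty's matrix [19]. Let $T$ be strictly lower triangular, with every entry below the diagonal equal to $2$. Put $\ell_i(\lambda):=\lambda+1-2^{1-i}$. The solution $\chi(\lambda)$ of $x+Tx_+=\ell(\lambda)$ satisfies
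$$\chi_1=\lambda,\qquad\chi_{i+1}=2^{-i}-|\chi_i| .$$
By induction, $\chi_i$ takes the values $\pm2^{1-i}$ alternately at $2^{i-1}+1$ equally spaced points from $-1$ to $1$, and is affine between them. It vanishes at the midpoints, and these zeros are distinct for different $i$.

### 5.1 A Long Newton Path

Let $B=\mathbb R^n_+$, $E:=\operatorname{diag}(5^{-i})$, and
$$f(z):=z+ETE^{-1}z-E\ell(1).$$
The row and column sums of the nonnegative matrix $ETE^{-1}$ are at most $\frac12$, so its norm is at most $\frac12$. Thus $F$ is the identity plus a contraction, and $A_x=F$ for every $x$. All hypotheses of [8, Theorem 8] hold with $h=0$, $L=2$ and arbitrary $\delta$. We may take $K=\frac32$.

Start from $x^0=E\chi(-1)$. Since $F(E\chi(2t-1))=(1-t)F(x^0)$, the Newton path of [8] is $E\chi(2t-1)$. It changes orthant $2^n-1$ times, and $2^{n-1}-1$ of these pivots occur before the residual is halved. On this problem Theorem 10 applies with $H=3$, and each call of STEP takes $O(n\Lambda)$ expected pivots.

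### 5.2 Sharpness of the Pivot Bound

The factor $m\sqrt H$ in Theorem 7 is the true order for POLYGON, up to logarithms.

**Proposition 12** *Let $d\ge4$ be an integer, let $m$ be a multiple of $d+1$, and let $\sqrt H=6\cdot2^dd^3$. There is a problem with $S\in\mathcal P(H)$, $\zeta=1$ and $\log(\nu_0/\nu_1)=O(\log(mH))$ on which the expected number of pivots is at least a constant times $m\sqrt H/\log^4H$.*

**Proof** Put $U:=2\sqrt H$. Take $m/(d+1)$ uncoupled copies of the problem with variables $z_0,\dots,z_d\in[0,2U]$ and
$$f_0(z)=z_0,\qquad f_i(z)=z_i+2\sum_{1\le j<i}z_j-U\ell_i(z_0-2)\quad(1\le i\le d).$$
For an increment $\xi$ of one block, let $\Sigma:=\sum_{i\ge1}\xi_i$. The block contributes at least $H\xi_0^2+\Sigma^2-U\xi_0\Sigma\ge0$ to the sum in Definition 2. Hence $S\in\mathcal P(H)$. The numbers $G$, $W$ and $\|S\|_F$ are polynomial in $m$ and $H$, which gives the bound on $\nu_0/\nu_1$.

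Fix a block. Since $\Pr(|a|>\log d)=d^{-4}$, all its polygons have $|a_k|\le\log d$ with probability at least $\frac12$, even after conditioning on acceptance. Assume this event. If $z_0\le3$ on the path, then (6) gives
$$3\ge w_0-v_0\ge\frac{\nu^2}{3d^2}-\frac{c^2d^2\nu^2}{2U-3}\ge\frac{\nu^2}{6d^2}.$$
At such points $\nu\le\sqrt{18}\,d$, and every product $s_kp_k$ in the block is at most $\mu^2$, where $\mu:=5d^2$. In particular, $z_0>3$ at $\nu_0$.

Let $y=z-f(z)$. Since $y_0=0$, the last estimate in the proof of Lemma 4 gives $z_0\le3m\nu_1<1$ at $\nu_1$. Therefore $\lambda:=z_0-2$ passes in order through the $2^{d-1}+1$ points where $\chi_d=\pm2^{1-d}$.

At each of these points, $y_1=U\lambda$ and $y_{i+1}=y_i+U2^{-i}-2z_i$. By (10) and its symmetric form, $|z_i-(y_i)_+|\le\mu$ whenever $y_i\le2U$. Induction gives
$$|y_i-U\chi_i(\lambda)|\le2(i-1)\mu .$$
Since $U2^{1-d}=24d^3\ge(2d+3)\mu$, the value $y_d$ is alternately at least $3\mu$ and at most $-3\mu$.

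In the first case $z_d\ge2\mu$, so $z_d/w_d\ge4$. In the second case $w_d\ge3\mu$, so $z_d/w_d\le\frac19$. Between the two, the coordinate $\theta$ of this pair changes by at least $\log6>1$, so a vertex is crossed. Each block thus contributes at least $2^{d-2}$ expected pivots, and the claim follows. □

## 6 Conclusion

We have shown that, for the standard linearization of a continuously differentiable MCP, the assumptions behind the convergence of the PATH solver also give a bound on its work, provided the path is generated from random polygons. With a suitable radius, the expected number of pivots per subproblem is nearly linear in the dimension when $L$ and $K$ are fixed. The original path can be exponentially long under the same conditions. For sufficient linear problems, the bound grows with the square root of the handicap, and this is sharp for the method up to logarithms.

The results have limits. The guaranteed damped step can be shorter than in [8], because each subproblem is confined to a cube. The analysis assumes exact real arithmetic, and no computational experiments have been made. The handicap of a P-matrix can be exponentially large, so Corollary 11 is not a polynomial algorithm for all P-matrix problems. We do not know whether a deterministic choice of polygons achieves the same bound.

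## References

[1] E. Bach, A. E. Black, S. Huiberts, and S. Kafer. Beyond smoothed analysis: Analyzing the simplex method by-the-book. arXiv:2510.21613, 2025.

[2] S. Banach. Sur les lignes rectifiables et les surfaces dont l'aire est finie. *Fundamenta Mathematicae*, 7:225–236, 1925.

[3] S. C. Billups and L. T. Watson. A probability-one homotopy algorithm for nonsmooth equations and mixed complementarity problems. *SIAM Journal on Optimization*, 12:606–626, 2002.

[4] S. Bütikofer. Globalizing a nonsmooth Newton method via nonmonotone path search. *Mathematical Methods of Operations Research*, 68:235–256, 2008.

[5] B. Chen and P. T. Harker. A non-interior-point continuation method for linear complementarity problems. *SIAM Journal on Matrix Analysis and Applications*, 14:1168–1190, 1993.

[6] D. Dadush and N. Hähnle. On the shadow simplex method for curved polyhedra. *Discrete & Computational Geometry*, 56:882–909, 2016.

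[7] R. S. Dembo, S. C. Eisenstat, and T. Steihaug. Inexact Newton methods. *SIAM Journal on Numerical Analysis*, 19:400–408, 1982.

[8] S. P. Dirkse and M. C. Ferris. The PATH solver: A non-monotone stabilization scheme for mixed complementarity problems. *Optimization Methods and Software*, 5:123–156, 1995. Numbering follows the September 1993 version.

[9] B. C. Eaves and H. Scarf. The solution of systems of piecewise linear equations. *Mathematics of Operations Research*, 1:1–27, 1976.

[10] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, New York, 2003.

[11] M. C. Ferris, C. Kanzow, and T. S. Munson. Feasible descent algorithms for mixed complementarity problems. *Mathematical Programming*, 86:475–497, 1999.

[12] J. Foniok, K. Fukuda, B. Gärtner, and H.-J. Lüthi. Pivoting in linear complementarity: Two polynomial-time cases. *Discrete & Computational Geometry*, 42:187–205, 2009.

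[13] L. Grippo, F. Lampariello, and S. Lucidi. A class of nonmonotone stabilization methods in unconstrained optimization. *Numerische Mathematik*, 59:779–805, 1991.

[14] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[15] J. A. Kelner and D. A. Spielman. A randomized polynomial-time simplex algorithm for linear programming. In *Proceedings of the 38th ACM Symposium on Theory of Computing*, pages 51–60, 2006.

[16] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise. *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538. Springer, 1991.

[17] M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 44:1–26, 1989.

[18] H. Ma, L. A. Végh, and A. Vladu. Newton steps are faster for linear complementarity problems. arXiv:2611.07815, 2026.

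[19] K. G. Murty. Computational complexity of complementary pivot methods. *Mathematical Programming Study*, 7:61–73, 1978.

[20] D. Ralph. Global convergence of damped Newton's method for nonsmooth equations via the path search. *Mathematics of Operations Research*, 19:352–389, 1994.

[21] S. M. Robinson. Strongly regular generalized equations. *Mathematics of Operations Research*, 5:43–62, 1980.

[22] S. M. Robinson. Normal maps induced by linear transformations. *Mathematics of Operations Research*, 17:691–714, 1992.

[23] M. J. Todd. Polynomial expected behavior of a pivoting algorithm for linear complementarity and linear programming problems. *Mathematical Programming*, 35:173–192, 1986.

[24] H. Väliaho. $P_*$-matrices are just sufficient. *Linear Algebra and its Applications*, 239:103–108, 1996.
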